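# The Cost of Observing the Document Space After the Test in Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Document Space Projection (Wang et al., SIGIR 2019) exploits the fact that a comparison of two $d$-dimensional rankers depends only on the span of the $m$ examined documents. This span becomes known only after the comparison. We ask whether an optimal learner loses anything by not knowing it beforehand, and show that it loses a polynomial factor in $d$, even for constant $m$.

With the document space known before each test, regret $\tilde O(m^2\sqrt{dT})$ is attainable under a linear link. With the space known only afterwards, an adaptive adversary forces regret $(md)^{3/4}d^{-\varepsilon}\sqrt T$ on a suitable convex set of rankers. This holds for every smooth link, every $m$ between a constant and $\sqrt d$, and every horizon beyond a polynomial in $d$. On the Euclidean ball we prove the lower bound $m^{3/4}d^{5/8-\varepsilon}\sqrt T$, starting from polylogarithmic $m$.

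## 1 Introduction

Dueling Bandit Gradient Descent (DBGD) [2] learns a linear ranker by comparing pairs of rankers in interleaved tests. Wang et al. [1] observed that a test is informative only within the span of the examined documents, which they call the document space. They explore without knowing this space and project the winning direction onto it afterwards. Using the space before the test is left to future work.

This raises a question about timing. Can advance knowledge of the document space improve the best achievable regret? There is reason to expect little gain, since projecting an isotropic Gaussian direction has the same effect as sampling it inside the subspace. Moreover, the lower bounds we know for such problems grow as $\sqrt d$ for fixed $m$, and they hold even when the subspace is announced.

We show that timing changes the exponent of $d$.

| Space observed | Ranker set | Range of $m$ | Minimax regret |
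|---|---|---|---|
| Before | any convex set | any | $\tilde O(m^2d^{1/2}\sqrt T)$ for a linear link (Proposition 9) |
| After | Euclidean ball | polylog $d$ to $d^{1/4}$ | $\ge m^{3/4}d^{5/8-\varepsilon}\sqrt T$ (Theorem 8) |
| After | some convex set | constant to $d^{1/2}$ | $\ge m^{3/4}d^{3/4-\varepsilon}\sqrt T$ (Theorem 7) |

The lower bounds are our contribution, and they apply to all learners. In our construction the ground-truth ranker consists of a Gaussian *payload* and a secret *key*. Three kinds of queries are mixed at random:

- *Signal* queries reward knowledge of the payload.
- *Toll* queries charge for exploring the payload, but exempt a ranker that holds the key.
- *Guard* queries charge for trying out keys.

A learner that sees the document space first can try keys whenever no guard is present. A learner that sees it afterwards must satisfy all guards at once.

## 2 Related Work

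DBGD has regret of order $T^{3/4}$ [2], through the gradient estimator of Flaxman et al. [3]. Lu et al. [4] obtain this rate for adversarially changing utilities. The bound stated in [1] is $O(\sqrt m\,T^{3/4})$. Our results concern long horizons, where $\sqrt T$ rates are smaller, so they do not contradict it. Like these works we use concave utilities. Oosterhuis and de Rijke [5] explain why this is an idealization of deterministic rankers.

The closest work is by Saha et al. [6]. They prove upper and lower bounds of order $\min\{\sqrt{dT},T^{3/4}\}$, up to logarithms, for $m=1$ with numerical feedback and the direction known beforehand. Contexts revealed after the action have been studied for linear rewards [7].

For unstructured convex losses with numerical feedback, Bakhtiari et al. [8] prove $\tilde O(d^{3/2}\sqrt T)$ regret, and Rajaraman and Han [9] prove a lower bound of $\Omega(d^{4/3}\sqrt T)$. Running the latter instance on $d/m$ disjoint blocks gives the rate $m^{5/6}\sqrt{dT}$, which does not distinguish the two timings.

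Several of our ingredients have precedents. The toll resembles the hidden tube of [9], which also ties two blocks of coordinates by a secret relation. Convex losses that rarely differ from a common function appear in the counterexample to Thompson sampling in [10]. Following a Gaussian posterior mean is familiar from Kalman filtering and stochastic localization [11]. Our upper bound is a short consequence of Lattimore's exploration theorem [12] and the information-theoretic method of [13, 14].

To our knowledge, two steps are new. One confines a learner in high dimension using guards of constant dimension. The other reuses a single key indefinitely by absorbing all leaked information into a public change of coordinates.

## 3 Method

Section 3.1 defines the problem and Section 3.2 describes the adversary in terms of an abstract key system. Section 3.3 proves that the key stays secret, Section 3.4 bounds the regret, and Section 3.5 constructs the key systems.

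### 3.1 Problem Setup

Let $\mathcal W$ be a compact convex subset of the unit ball of $\mathbb R^d$. A randomized adversary fixes $w^*\in\mathcal W$ before play.

In round $t$, knowing the earlier duels and outcomes, it chooses $m$ document vectors. Let $\mathbf A_t$ be the orthogonal projection onto their span. It also chooses a concave 1-Lipschitz utility $v_t$ with $v_t(w)=v_t(\mathbf A_tw)$. Such a utility on the unit ball extends to $\mathbb R^d$ with the same properties. As in the variance analysis of [1], $\mathbf A_t$ does not depend on the current duel.

The learner picks $w_t,w_t'\in\mathcal W$ and observes $Z_t\in\{0,1\}$, which equals 1 with probability $\sigma(v_t(w_t')-v_t(w_t))$. The link $\sigma$ is nondecreasing, has a Lipschitz derivative, and satisfies $\sigma(-x)=1-\sigma(x)$ and $\sigma'(0)>0$. The regret is
$$R(T)=\sum_{t=1}^T\big[\sigma(v_t(w^*)-v_t(w_t))+\sigma(v_t(w^*)-v_t(w_t'))-1\big].$$
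We write $R^{\rm before}$ and $R^{\rm after}$ for the minimax value of $\mathbb E R(T)$ when the documents are shown before and after the duel, respectively.

*Remark.* The utilities in [1] are also differentiable and strongly concave. Strong concavity on $\mathbb R^d$ is incompatible with $v_t=v_t\circ\mathbf A_t$ when $m<d$. Differentiability costs nothing: a Gaussian smoothing that changes utilities by at most $T^{-2}$ changes the expected regret by $O(1)$.

**Conventions.** Fix $\varepsilon\in(0,1/100]$, and let $d$ be large in terms of $\varepsilon$ and $\sigma$. Put $K=d^{c_0}$ and $\delta=K^{-10}$, where $c_0$ is a large absolute constant, and assume $T\ge K^{10}$ throughout Section 3.

The symbol $\Gamma$ denotes a bound $d^c$, where $c$ is absolute, does not depend on $c_0$, and may change between occurrences. A quantity is *negligible* if its absolute value is at most $\Gamma K^{-1/2}$. Only finitely many such bounds occur, so we can fix $c_0$ to make all of them at most $1/d$.

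### 3.2 The Key-Protected Adversary

A **key system of resolution $s$** has four components.

- A compact convex set $\mathcal Z\subset\mathbb R^{d_1}$ inside the ball of radius $2d$, with $d_1\le d/2$.
- A finitely supported random *key* $h\in\mathcal Z$ with $|h|\le d$.
- An independent random linear *challenge* $\Theta:\mathbb R^{d_1}\to\mathbb R^b$, with $\|\Theta\|\le d$ and $b\le d^\varepsilon$. We set $\langle z,z'\rangle_*=\mathbb E\langle\Theta z,\Theta z'\rangle$.
- At most $d$ *guards* $\bar G_i$, each with a version $G_i^h$ for every key. These functions are convex and $d$-Lipschitz, and depend on at most $m$ coordinates determined by $i$. They satisfy $0\le G_i^h\le\bar G_i\le d^3$ on $\mathcal Z$ and $G_i^h(h)=0$.

Call $z\in\mathcal Z$ *safe* if $\max_i\bar G_i(z)\le d^{-3}$. For every fixed $z\in\mathbb R^{d_1}$ and every $i$ we require:

- **(K1)** $|\Theta h|=1$ almost surely, and $\Pr(|\Theta z|>d^\varepsilon|z|_*)\le\delta$.
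- **(K2)** $\Pr(|\langle z,h\rangle_*|>s|z|_*)\le\delta$.
- **(K3)** $\Pr(G_i^h(z)\ne\bar G_i(z))\le\delta$.
- **(K4)** If $z$ is safe, then $|z|_*\le s$.

Until Section 3.5 we assume such a system, with
$$1/d\le s\le d^{-1/5},\qquad 4b\le m\le\min\{s^{-6/5},d/2\}.\tag{1}$$
We work on
$$\mathcal W_0=\{(u,z)\in\mathbb R^{d-d_1}\times\mathcal Z:\ |u|^2+|z|^2\le4d^2\},$$
which is identified with $\mathcal W=\mathcal W_0/(2d)$ by scaling.

Let $k=\lfloor m/2\rfloor$, $r=\lfloor m/(2b)\rfloor$ and $D=k\lfloor d/(2k)\rfloor$. Only the first $D$ coordinates of $u$ are used, and we split them into blocks of size $k$. A subscript $I$ sets the coordinates outside block $I$ to zero. Define
$$\lambda=\frac{2d^{6\varepsilon}s}{\sqrt m},\qquad\gamma=100\lambda,\qquad\Delta=\sqrt{\frac{Dk}{10\gamma}},\qquad L=\frac\Delta\gamma .$$
By (1), $\gamma\le1$ and $1\le\Delta\le L\le d^4$.

**State.** The adversary keeps a residual payload $y_t\in\mathbb R^D$ and a covariance matrix $\Sigma_t$. It also keeps a matrix $H_t$ and a change of coordinates
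$$\tilde u=u-c_t-M_tz .$$
Round $t$ is *active* if the following hold:

1. $X_t:=\frac1{TD}\sum_{j<t,\ j\text{ active}}(|\tilde u_j|^2+|\tilde u_j'|^2)<\gamma$.
2. Fewer than $T/K$ earlier active rounds had an unsafe $z_j$ or $z_j'$.
3. $|c_t|^2+\|M_t\|_F^2\le d^{20}$.

Once a round is inactive, the state is frozen and all further utilities and documents are zero. In Sections 3.2–3.4, all sums over rounds run over active rounds.

**Queries.** Each active round draws fresh independent variables, collectively denoted $\omega_t$:

- a uniform query type, guard index $i$ and block $I$;
- challenges $\Theta_1,\dots,\Theta_r$;
- antisymmetric $b\times b$ matrices $J_1,\dots,J_r$ with independent uniform signs above the diagonal.

Put $\zeta(z)=(\Theta_jz)_{j\le r}$. For $\zeta\in(\mathbb R^b)^r$ and $x$ supported on $I$, and writing $y=y_t$, define
$$\phi(\zeta)=\frac1r\sum_{j}\langle\zeta_j,(\mathrm{Id}+J_j)\Theta_jh\rangle,\qquad q(x,\zeta)=\frac{|x|^2-2\phi(\zeta)\langle x,y_I\rangle}k+\frac{d^{3\varepsilon}|\zeta|^2}r .$$
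We abbreviate $\phi(\zeta(z))$ to $\phi(z)$, and write $\phi_0(z)$ for the same expression with all $J_j=0$. By (K1) and antisymmetry, $\phi(h)=1$.

Suppose $|y_I|^2\le d^\varepsilon k$. Since $\phi(\zeta)^2\le b^2|\zeta|^2/r$, the quadratic form $q$ is positive semidefinite. With $\chi^\circ=(y_I,\zeta(h))$, the function
$$\tilde q(\chi)=\min_{\alpha\in\mathbb R}\big[q(\chi-\alpha\chi^\circ)+2\lambda|\alpha|\big]$$
is therefore convex, and $0\le\tilde q\le q$.

The bilinear form of $q$, evaluated at $(x,\zeta(z))$ and $\chi^\circ$, equals $d^{3\varepsilon}\phi_0(z)-\phi(z)|y_I|^2/k$. The choice $\alpha=0$ is optimal when this is at most $\lambda$ in absolute value. Hence
$$\tilde q(x,\zeta(z))=q(x,\zeta(z))\quad\text{whenever}\quad|\phi(z)|,|\phi_0(z)|\le\phi_{\max}:=d^{3\varepsilon}s/\sqrt m.\tag{2}$$
Taking $\alpha=1$ gives the key holder's exemption:
$$\tilde q(y_I+e_I,\zeta(h))\le|e_I|^2/k+2\lambda\quad\text{for every }e.\tag{3}$$

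Each query type has a loss $f_t$ and an *ideal loss* $f_t^\circ(w)=\bar f_t(w)-\langle a_t(w),y_t\rangle$.

- **Guard:** $f_t=K^2G_i^h(z)$, $\ \bar f_t=K^2\bar G_i(z)$, $\ a_t(w)=0$.
- **Signal:** $f_t=-\Delta\langle\tilde u_I,y_I\rangle/k$, $\ \bar f_t=0$, $\ a_t(w)=\Delta\tilde u_I/k$.
- **Toll:** $f_t=L\tilde q(\tilde u_I,\zeta(z))$, $\ \bar f_t=L\big(|\tilde u_I|^2/k+d^{3\varepsilon}|\zeta(z)|^2/r\big)$, $\ a_t(w)=2L\phi(z)\tilde u_I/k$.

In a signal or toll round with $|y_I|^2>d^\varepsilon k$, we set $f_t=0$ instead and leave $f_t^\circ$ unchanged.

The documents of a guard round are the coordinate vectors of that guard. In other rounds they are the $k+rb\le m$ rows of the linear part of $w\mapsto(\tilde u_I,\zeta(z))$. The utility is
$$v_t=-\kappa f_t/\sqrt T,\qquad\kappa=\Phi'(0)/\sigma'(0),$$
where $\Phi$ is the standard normal distribution function. On the ball of radius $2d$, the values and Lipschitz constant of $f_t$ are at most $\Gamma K^2$. So $v_t$ is admissible after rescaling.

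**Updates.** After the duel, put
$$\mu_t=\frac{\bar f_t(w_t)-\bar f_t(w_t')}{\sqrt T},\qquad a_t=\frac{a_t(w_t')-a_t(w_t)}{\sqrt T},\qquad\nu_t=\sqrt{1+a_t^\top\Sigma_ta_t}.$$
Then $|a_t|^2\le\Gamma/T$. The vector $a_t$ is affine in the key: $a_t=a_t^0+B_th$, where $a_t^0$ and $B_t$ are computed without knowing $h$.

Finally, define a positive semidefinite matrix $V_t$ by
$$g^\top V_tg=\frac1{3Tk^2}\,\mathbb E_I\Big[\Delta^2\langle g_I,\tilde u_t'-\tilde u_t\rangle^2+\frac{4L^2}r|z_{g,I}|_*^2\Big],\qquad z_{g,I}=\langle g_I,\tilde u_t'\rangle z_t'-\langle g_I,\tilde u_t\rangle z_t .$$

> **Algorithm 1: Key-Protected Adversary**
>
> 1. Draw $h$ and $\theta\sim N(0,\mathrm{Id}_D)$. Set $w^*=(\theta,h)$ if $|\theta|\le d$, and $w^*=(0,h)$ otherwise.
> 2. Set $y_1=\theta$, $\Sigma_1=H_1=\mathrm{Id}$, $c_1=0$ and $M_1=0$.
> 3. In each active round:
>    - Draw $\omega_t$, issue the query, and observe $w_t,w_t',Z_t$.
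>    - Draw $o_t\sim N(\langle a_t,y_t\rangle/\nu_t,\ \nu_t^{-2})$, conditioned on $\mathbf 1[\mu_t+o_t>0]=Z_t$.
>    - Set $y_{t+1}=y_t-\Sigma_ta_to_t/\nu_t$ and $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+a_ta_t^\top$.
>    - Set $(c_{t+1},M_{t+1})=(c_t,M_t)+o_tH_t^{-1}(a_t^0,B_t)$ and $H_{t+1}=H_t+V_t$.

### 3.3 Secrecy of the Key

Fix a learner, and let $\mathbb P$ be the law of its interaction with Algorithm 1. Define an ideal law $\mathbb Q$ by changing one step. In active rounds, set
$$o_t=(\langle a_t,y_t\rangle+\xi_t)/\nu_t,\qquad Z_t=\mathbf 1[\mu_t+o_t>0],$$
with fresh $\xi_t\sim N(0,1)$. Expectations in Sections 3.3 and 3.4 are under $\mathbb Q$ unless marked otherwise.

The *public history* $\mathcal P_t$ consists of the learner's random seed and all $(\omega_j,o_j,Z_j)$ with $j<t$. It determines $c_t$, $M_t$, $H_t$, the earlier documents, and whether round $t$ is active. It also determines $w_t$ and $w_t'$, because the current documents are shown only after the duel. This is where timing enters the proof.

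**Lemma 1.** *Under $\mathbb Q$, the key $h$ is independent of $(\mathcal P_t,\omega_t)$. Given $(h,\mathcal P_t,\omega_t)$, in an active round, $y_t\sim N(0,\Sigma_t)$ and $o_t\sim N(0,1)$.*

*Proof.* We use induction on $t$. The conditioning fixes $a_t$ and $\Sigma_t$. If $y_t\sim N(0,\Sigma_t)$, then $o_t$ is standard normal whatever the value of $h$. Since $\mu_t$ does not involve $h$, adding $(o_t,Z_t)$ to the history preserves independence. Gaussian conditioning on $o_t$ gives $y_t$ the mean $\Sigma_ta_to_t/\nu_t$ and the covariance $\Sigma_{t+1}$. Subtracting this mean gives the claim for $y_{t+1}$. ∎

**Lemma 2.** *Let $\epsilon_t=|f_t(w_t)-f_t^\circ(w_t)|+|f_t(w_t')-f_t^\circ(w_t')|$. Then $\frac1T\mathbb E\sum_t\epsilon_t^2\le\Gamma/K$, and $\mathrm{TV}(\mathbb P,\mathbb Q)$ is negligible.*

*Proof.* Condition on $\mathcal P_t$, and let $z$ be the key part of one of the two plays. We first show that if $z$ is safe, then
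$$\mathbb Q\big(\max\{|\phi(z)|,|\phi_0(z)|\}>\phi_{\max}\mid\mathcal P_t\big)\le\Gamma\delta.\tag{4}$$
Given $h$, each of these quantities averages $r$ independent terms of mean $\langle z,h\rangle_*$. By Lemma 1, (K2) and (K4), this mean has absolute value at most $s^2\le\phi_{\max}/4$, except with probability $\delta$.

Replace the $j$-th term by zero if $|\Theta_jz|>d^\varepsilon s$. By (K1), this alters the average with probability at most $r\delta$, and alters its mean by at most $\Gamma\delta\le\phi_{\max}/4$. The truncated terms are bounded by $d^{2\varepsilon}s$, and $r\ge m/(4d^\varepsilon)$. Hoeffding's inequality bounds the probability of a deviation of $\phi_{\max}/2$ by $2e^{-d^\varepsilon/32}$. This proves (4).

In a guard round, (K3) gives $\mathbb E\epsilon_t^2\le\Gamma K^4\delta$. In other rounds, $\epsilon_t\le\Gamma(1+|y_t|)$. Since $\Sigma_t\preceq\mathrm{Id}$, the event $|y_I|^2>d^\varepsilon k$ has probability at most $\delta$. If both plays are safe, then (2), (4) and Cauchy–Schwarz give $\mathbb E\epsilon_t^2\le\Gamma\sqrt\delta$. At most $T/K+1$ active rounds contain an unsafe play, and each contributes at most $\Gamma$. This proves the first claim.

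The two laws differ only in the conditional distribution of $Z_t$ given $(\theta,h,\mathcal P_t,\omega_t)$. Its mean under $\mathbb Q$ is $\Phi(\nu_t\mu_t+\langle a_t,y_t\rangle)$. Its mean under $\mathbb P$ is $\sigma(\kappa g_t)\in[1/4,3/4]$, where $g_t=(f_t(w_t)-f_t(w_t'))/\sqrt T$. We have
$$|\sigma(\kappa g_t)-\Phi(g_t)|\le\frac{\Gamma K^4}T,\qquad|g_t-\mu_t-\langle a_t,y_t\rangle|\le\frac{\epsilon_t}{\sqrt T},\qquad(\nu_t-1)|\mu_t|\le\frac\Gamma T.$$
The divergence of the two Bernoulli laws is at most six times the squared difference of their means. The chain rule gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\Gamma/K+\Gamma K^8/T\le\Gamma/K,$$
and Pinsker's inequality finishes the proof. ∎

### 3.4 Regret Analysis

Let $X=X_{T+1}$, so that $X\le\gamma+\Gamma/T$. We first show that this much exploration reveals little of the payload.

**Lemma 3.** *Up to a negligible term, $\mathbb E\sum_t|a_t|^2\le D/10$.*

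*Proof.* For a safe play, (4) gives $\mathbb E[\phi(z)^2\mid\mathcal P_t]\le\phi_{\max}^2+\Gamma\delta$. Also $2L\phi_{\max}\le\Delta/100$ and $\mathbb E_I|\tilde u_I|^2=k|\tilde u|^2/D$. Each query type has probability $1/3$. So when both plays are safe,
$$\mathbb E[|a_t|^2\mid\mathcal P_t]\le\frac{\Delta^2}{kDT}\big(|\tilde u_t|^2+|\tilde u_t'|^2\big)+\frac{\Gamma\delta}T.$$
Unsafe rounds contribute at most $\Gamma/K$ in total. Now sum over $t$ and use $\Delta^2\gamma/k=D/10$. ∎

The posterior mean $\theta-y_t$ depends on the key. The next lemma shows that this dependence is almost affine, so that the public coordinates $\tilde u$ can follow it. Define
$$e_t=\theta-y_t-c_t-M_th .$$
The ranker $(\theta,h)$ then has $\tilde u=y_t+e_t$.

**Lemma 4.** *The vector $e_t$ is a function of $(h,\mathcal P_t)$, and $\mathbb E|e_t|^2\le\lambda D$ up to a negligible term.*

*Proof.* The updates give
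$$e_t=\sum_{j<t}(\Sigma_j/\nu_j-H_j^{-1})\,a_jo_j,\tag{5}$$
which proves the first claim.

For a unit vector $x'$, Lagrange's identity gives $\mathbb E\langle x,J_1x'\rangle^2=|x|^2-\langle x,x'\rangle^2$. Hence $\mathbb E\langle x,(\mathrm{Id}+J_1)x'\rangle^2=|x|^2$. This cancellation is the purpose of the matrices $J_j$. It implies that for every $z$,
$$\mathbb E[\phi(z)^2\mid h]=|z|_*^2/r+(1-1/r)\langle z,h\rangle_*^2 .$$
Consequently,
$$\mathbb E[\langle g,a_t\rangle^2\mid h,\mathcal P_t]=g^\top V_tg+\frac{4L^2(1-1/r)}{3Tk^2}\,\mathbb E_I\langle z_{g,I},h\rangle_*^2 .\tag{6}$$

Apply (K2) to a $*$-orthogonal basis of $\mathrm{span}(z_t,z_t')$. Except with probability $2\delta$, every $z$ in this span satisfies $\langle z,h\rangle_*^2\le2s^2|z|_*^2$. In that case the last term of (6) is at most $\eta\,g^\top V_tg$ for all $g$, where $\eta=ms^2$.

Summing over rounds, we obtain
$$\Sigma_t^{-1}=H_t+E_t+F_t,\qquad0\preceq E_t\preceq\eta H_t .$$
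Here $F_t$ collects the last term of (6) in the exceptional rounds, together with the martingale $\sum_{j<t}(a_ja_j^\top-\mathbb E[a_ja_j^\top\mid h,\mathcal P_j])$. All these terms have norm at most $\Gamma/T$, so $\mathbb E\|F_t\|_F^2\le\Gamma(\delta+1/T)$.

The matrices $H_t$, $H_t+E_t$ and $\Sigma_t^{-1}$ are all at least $\mathrm{Id}$. Therefore $\|H_t^{-1}-(H_t+E_t)^{-1}\|\le\eta$ and $\|\Sigma_t-(H_t+E_t)^{-1}\|\le\|F_t\|$, which give
$$\|\Sigma_t/\nu_t-H_t^{-1}\|\le\eta+\|F_t\|+\Gamma/T.$$
By Lemma 1 the terms of (5) are orthogonal. Thus $\mathbb E|e_t|^2\le2\eta^2\,\mathbb E\sum_j|a_j|^2$ up to a negligible term. By (1), $\eta^2=m^2s^4\le s/\sqrt m\le\lambda$, and Lemma 3 completes the proof. ∎

**Theorem 5.** *Suppose a key system satisfies (1), and let $T\ge K^{10}$. On $\mathcal W=\mathcal W_0/(2d)$,*
$$R^{\rm after}\ \ge\ c\,d^{1/2-3\varepsilon}\,m^{3/4}\,s^{-1/2}\sqrt T$$
*for an absolute constant $c>0$.*

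*Proof.* Define
$$S=\frac1T\sum_{\text{signal, toll}}\big[f_t(w_t)+f_t(w_t')-2f_t(w^*)\big],\qquad U=\frac1T\sum_{\text{guard}}\big[G_i^h(z_t)+G_i^h(z_t')\big].$$
Then $|S|\le\Gamma$ and $U\ge0$. Linearizing $\sigma$ at zero and using $G_i^h(h)=0$ gives
$$\big|R(T)-\Phi'(0)\sqrt T\,(S+K^2U)\big|\le\Gamma K^4\le\sqrt T/d .$$
Since $\Delta\ge c\,d^{1/2-3\varepsilon}m^{3/4}s^{-1/2}$, it suffices to prove $\mathbb E_{\mathbb P}[S+K^2U]\ge\Delta/7$.

Let $\pi_1,\pi_2,\pi_3$ be the $\mathbb Q$-probabilities that the final state violates activity conditions 1, 2, 3, respectively.

*Condition 3 rarely fails.* The coefficient of $h$ in $\phi(z)$ has norm at most $2d^4$. Hence
$$\sum_t(|a_t^0|^2+\|B_t\|_F^2)\le32d^{16}DX\le64d^{17}.$$
By Lemma 1, $(c_t,M_t)$ is a martingale whose second moment obeys the same bound. Markov's inequality gives $\pi_3\le1/d$.

*Case $\pi_2>1/10$.* Let $\bar U=\frac1{3T}\sum_t\mathbb E_i[\bar G_i(z_t)+\bar G_i(z_t')]$. By (K3) and the orthogonality of martingale increments,
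$$\mathbb E|U-\bar U|\le\Gamma(\delta+T^{-1/2})\le\Gamma K^{-5}.$$
When condition 2 fails, $\bar U\ge1/(3d^4K)$. Markov's inequality and Lemma 2 then give $\mathbb P\big(U\ge1/(6d^4K)\big)\ge1/20$. So, by the choice of $c_0$,
$$\mathbb E_{\mathbb P}[S+K^2U]\ge K/(120d^4)-\Gamma\ge\Delta.$$

*Case $\pi_2\le1/10$.* By Lemma 2 we may replace the learner's losses by ideal losses at negligible cost. By Lemma 1, the ideal loss of a play has conditional mean zero in a signal round, and conditional mean at least $L|\tilde u|^2/D$ in a toll round.

Now consider $w^*$. The events $|\theta|>d$ and $|y_I|^2>d^\varepsilon k$ each have probability at most $\delta$, and contribute negligibly by Cauchy–Schwarz. Outside them, the signal loss of $w^*$ is $-\Delta\langle y_I+e_I,y_I\rangle/k$. This expression has conditional mean $-\Delta\operatorname{tr}\Sigma_t/D$. By (3) and Lemma 4, the toll loss of $w^*$ has mean at most $3L\lambda$ plus a negligible term. Up to negligible terms, therefore,
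$$3\,\mathbb ES\ \ge\ 2\Delta\,\mathbb E\Big[\frac1{TD}\sum_t\operatorname{tr}\Sigma_t\Big]+L\,\mathbb EX-6L\lambda .$$

We have $\operatorname{tr}\Sigma_t\ge D-\sum_j|a_j|^2$. By Lemma 3, the first expectation is at least $\pi_0-1/10$ up to a negligible term, where $\pi_0$ is the probability that all rounds are active. Moreover $L\,\mathbb EX\ge\Delta\pi_1$, $\ 6L\lambda=0.06\Delta$, and $\pi_0+\pi_1\ge1-\pi_2-\pi_3$.

Together these give $3\,\mathbb ES\ge\Delta/2$. Since $|S|\le\Gamma$, Lemma 2 yields $\mathbb E_{\mathbb P}S\ge\Delta/7$. ∎

### 3.5 Construction of Key Systems

Condition (K1) asks for a challenge that preserves the norm of every key exactly and has light tails on every other vector. We obtain both properties from tensor products.

**Lemma 6.** *Let $p\ge2$, and let $\xi_1,\dots,\xi_\ell$ be independent random vectors with $\|\langle x,\xi_j\rangle\|_p\le C_j|x|$ for all $x$. Every linear map $F$ into a Euclidean space satisfies*
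$$\big\||F(\xi_1\otimes\dots\otimes\xi_\ell)|\big\|_p\le\|F\|_F\prod_jC_j .$$

*Proof.* For $\ell=1$, apply Minkowski's inequality in $L^{p/2}$ to the squared output coordinates. In general, apply this to $\xi_\ell$ conditionally on the other vectors. What remains is a linear function of $\xi_1\otimes\dots\otimes\xi_{\ell-1}$ with the same Frobenius norm, so induction applies. ∎

The hypothesis holds with $C_j=C\sqrt p$ for uniform sign vectors. It holds with $C_j=C\sqrt{p/b}$ for a Haar orthogonal $b\times b$ matrix $O$. This follows from Jensen's inequality, because a standard Gaussian matrix conditioned on its polar factor $O$ has mean $\Theta(\sqrt b)\,O$.

Let $n=b^\ell$, and let $O_1,\dots,O_\ell$ be independent Haar orthogonal matrices. For $x\in(\mathbb R^b)^{\otimes\ell}$, define
$$\Theta^0x=\sum_{i_1,\dots,i_\ell}x_{i_1\dots i_\ell}\,O_1[i_1,1]\,O_2[i_2,i_1]\cdots O_\ell[i_\ell,i_{\ell-1}]\ \mathbf e_{i_\ell}.$$
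If $x=\xi_1\otimes\dots\otimes\xi_\ell$ is a product of sign vectors, then $\Theta^0x=\mathrm{diag}(\xi_\ell)O_\ell\cdots\mathrm{diag}(\xi_1)O_1\mathbf e_1$ is a unit vector. Distinct index sequences give uncorrelated monomials. Together with Lemma 6, this yields
$$\|\Theta^0\|_F=1,\qquad\mathbb E\langle\Theta^0x,\Theta^0x'\rangle=\frac{\langle x,x'\rangle}n,\qquad\big\||\Theta^0x|\big\|_p\le(Cp)^{\ell/2}\frac{|x|}{\sqrt n}.\tag{7}$$

**Theorem 7.** *For every $\varepsilon>0$ and every link there is a constant $C$ with the following property. For each $d\ge C$ there is a compact convex subset of the unit ball of $\mathbb R^d$ on which, for all $C\le m\le\sqrt d$ and $T\ge d^C$,*
$$R^{\rm after}\ge(md)^{3/4}d^{-\varepsilon}\sqrt T .$$

*Proof.* Let $N=\lceil2d/\delta\rceil$, which is polynomial in $d$. Choose a constant $p$ with $d^{-\varepsilon p/4}\le N^{-6}$. Then choose a constant $b$ so large that the factor $(Cp)^{\ell/2}$ in (7) is at most $n^{\varepsilon/2}$. Let $n=b^\ell$ be the largest power of $b$ not exceeding $d^{1-\varepsilon}$.

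Let $g$ be a product of $\ell$ independent uniform sign vectors. Lemma 6 and Markov's inequality give
$$\Pr(|\langle x,g\rangle|>n^\varepsilon|x|)\le N^{-6},\qquad\Pr(|\Theta^0x|>n^\varepsilon|x|/\sqrt n)\le N^{-6}.\tag{8}$$

*Step 1: tensors with small sums.* There are products of sign vectors $g_1,\dots,g_N$ such that
$$\Big|\sum_{j\in J}g_j\Big|\le4\big(n^\varepsilon|J|+\sqrt{n|J|}\big)\quad\text{for all }J\subset[N].\tag{9}$$
To see this, draw them independently and scan a fixed $J$ in increasing order, keeping a running sum $x$. Set $g_j$ aside if $|\langle x,g_j\rangle|>n^\varepsilon|x|$, and otherwise add it to $x$.

Each addition increases $|x|^2$ by at most $2n^\varepsilon|x|+n$. By induction, $|x|\le in^\varepsilon+\sqrt{in}$ after $i$ additions. By (8), more than half of $J$ is set aside with probability at most $2^{|J|}N^{-3|J|}$. A union bound shows that, with positive probability, this happens for no $J$. Repeating the scan on the elements set aside and summing the geometric series gives (9).

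*Step 2: buckets.* For each power of two $M\le n^{1-\varepsilon}$, draw $n$ *buckets* $B\subset[N]$ of level $M$. Each bucket contains each index independently with probability $\rho=1/(100M)$. With positive probability, the following hold at every level for all nonempty $J,J'$ of size at most $M$:

- (a) At least $n\rho|J|/2$ buckets meet $J$.
- (b) At most $0.06\,n\rho|J|+4M\log_2N$ buckets contain distinct indices $j\in J$ and $j'\in J'$.

Indeed, by Chernoff's bound, (a) fails for a given $J$ with probability at most $e^{-n\rho|J|/10}\le N^{-3|J|}$. The count in (b) is binomial with mean at most $n\rho|J|/100$. A binomial variable exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. So (b) fails with probability at most $N^{-4M}$ for each of at most $N^{2M}$ pairs. Fix buckets satisfying (a) and (b).

*Step 3: keys and guards.* For a sufficiently large constant $m_0$, choose distinct labels
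$$\beta_1,\dots,\beta_N\in\{1,\dots,\lceil n^{\varepsilon/3}\rceil\}^{m_0}.$$
Their squared distances lie in $[1,n^\varepsilon]$. The key $h_j$ consists of $g_j$, followed by one block $\mathbf 1[j\in B]\,(1,\beta_j,|\beta_j|^2)$ for each bucket $B$. Its dimension is $O(n\log n)\le d/2$, and its norm is at most $d$.

Let $h$ be uniform on these keys and let $\mathcal Z$ be their convex hull. The challenge applies $\Theta^0$ to the first $n$ coordinates.

For $z=\sum_i\alpha_ih_i\in\mathcal Z$, where $\alpha$ is a probability vector, put
$$\psi_{B,j}(z)=\sum_{i\in B}\alpha_i\big(1-|\beta_i-\beta_j|^2\big).$$
This is a linear function of the $m_0+2$ coordinates of block $B$, with coefficient vector $(1-|\beta_j|^2,2\beta_j,-1)$. Define
$$\bar G_B=\big(\max_j\psi_{B,j}\big)_+,\qquad G_B^{h_i}=\big(\max_{j\ne i}\psi_{B,j}\big)_+ .$$
Then $G_B^{h_i}(h_i)=0$. At any fixed point, the two guards differ for at most one $i$, which gives (K3). Condition (K1) follows from (7) and (8).

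Set $s=n^{2\varepsilon-1/2}$. For a unit vector $x$, apply (9) to the set of $j$ with $\langle x,g_j\rangle>n^{2\varepsilon}$. This shows that the set has at most $n$ elements. Since $2n/N\le\delta$, condition (K2) holds.

*Step 4: safe points are short.* Let $z=\sum_i\alpha_ih_i$ be safe, and write $J_\tau=\{j:\alpha_j\ge\tau\}$. Fix $\tau\ge1/n$ with $J_\tau$ nonempty. Let $M$ be the power of two in $[2n^\varepsilon/\tau,4n^\varepsilon/\tau)$, so that $|J_\tau|\le1/\tau\le M$.

For $j\in J_\tau\cap B$, safety gives
$$d^{-3}\ge\psi_{B,j}(z)\ge\tau-n^\varepsilon\alpha(B\setminus\{j\}),$$
and hence $\alpha(B\setminus\{j\})\ge1/M$.

Suppose $M\le n^{1-\varepsilon}$, and let $J'$ consist of $M$ independent samples from $\alpha$. Each level-$M$ bucket meeting $J_\tau$ is counted in (b) with probability at least $1-1/e>1/2$. Combining (a) and (b) gives
$$n\rho|J_\tau|/4\le0.06\,n\rho|J_\tau|+4M\log_2N,$$
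so $|J_\tau|\le M^2n^{\varepsilon-1}$. If $M>n^{1-\varepsilon}$, the same bound follows from $|J_\tau|\le M$.

Thus $|J_\tau|\le16n^{3\varepsilon-1}/\tau^2$ for $\tau\ge1/n$, while $|J_\tau|\le1/\tau$ for all $\tau$. Integrating (9) over the level sets gives
$$\Big|\sum_j\alpha_jg_j\Big|\le4\int_0^1\big(n^\varepsilon|J_\tau|+\sqrt{n|J_\tau|}\big)\,d\tau\le4\big(n^\varepsilon+2+4n^{3\varepsilon/2}\ln n\big)\le n^{2\varepsilon}.$$
This is (K4).

Finally, $1/d\le s\le d^{-1/2+3\varepsilon}$. So for $\max\{4b,m_0+2\}\le m\le\sqrt d$ we have a key system satisfying (1). Theorem 5 gives the bound $(md)^{3/4}d^{-5\varepsilon}\sqrt T$, and we rename $\varepsilon$. ∎

Step 4 uses the fact that every point of $\mathcal Z$ is a mixture of keys. On the ball this fails, and the guards alone must confine the learner. We arrange them in a tree.

**Theorem 8.** *For every $\varepsilon>0$ and every link there is a constant $C$ such that, on the unit ball of $\mathbb R^d$, for $d\ge C$, $(\log d)^C\le m\le d^{1/4}$ and $T\ge d^C$,*
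$$R^{\rm after}\ge m^{3/4}d^{5/8-\varepsilon}\sqrt T .$$

*Proof.* Let $b=\lceil(\log d)^{1/\varepsilon}\rceil$. Take the largest $\ell$ with $b^{2\ell}\le d/4$, and put $n=b^\ell$ and $s=n^{\varepsilon-1/2}$.

Let $\xi_1,\dots,\xi_\ell\in\{0,1\}^{b\times b}$ be the indicators of the graphs of independent uniform maps $[b]\to[b]$. We have $|\mathbb E\xi_j|=1$. For a unit vector $x$, Hoeffding's inequality gives
$$\Pr(\langle x,\xi_j\rangle>1+a)\le e^{-a^2/2}.\tag{10}$$

The key is $h=(\xi_1,\ \xi_1\otimes\xi_2,\ \dots,\ \xi_1\otimes\dots\otimes\xi_\ell)$, and $\mathcal Z$ is the ball of radius $2d$. The coordinates are the non-root nodes of a $b^2$-ary tree. We set $z_{\rm root}=1$, and write $z_{v\cdot}$ for the vector of values at the children of $v$.

For each $j\le\ell$, map $x\in\mathbb R^{b\times b}$ to $(\sum_c\pm x_{ic})_{i\le b}$, using independent uniform signs. This sends $\xi_j$ to a sign vector. The challenge applies the tensor product of these maps to the leaf coordinates and then applies $\Theta^0$. Thus $|\Theta h|=1$ and $\|\Theta\|\le\sqrt n$, and $\langle\cdot,\cdot\rangle_*$ is the inner product of the leaf coordinates divided by $n$.

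For constant $p$ we have $(Cp)^\ell\le n^{\varepsilon/2}$. Take $p$ large and apply Markov's inequality. Lemma 6, applied to the signs and the Haar matrices, gives (K1). Applied to the $\xi_j$, using (10), it gives (K2).

Let $\varkappa=1+\sqrt{2\ln(1/\delta)}$. For a node $v$ of depth $j<\ell$, define
$$\bar G_v(z)=(|z_{v\cdot}|-\varkappa z_v)_+,\qquad G_v^h(z)=\sup_{|x|\le1,\ \langle x,\xi_{j+1}\rangle\le\varkappa}\big(\langle x,z_{v\cdot}\rangle-\varkappa z_v\big)_+ .$$
These guards involve at most $b^2+1\le m$ coordinates. Since $h_{v\cdot}=h_v\xi_{j+1}$ and $h_v\ge0$, we have $G_v^h(h)=0$. The two guards agree at $z$ if $z_{v\cdot}=0$ or if $x=z_{v\cdot}/|z_{v\cdot}|$ is admissible in the supremum. So (10) gives (K3).

Let $N_j$ be the norm of the depth-$j$ coordinates of a safe point. Then $N_0=1$ and $N_{j+1}\le\varkappa N_j+d^{-2}$. Hence $N_\ell\le(2\varkappa)^\ell\le n^\varepsilon$, which is (K4).

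Here $\mathcal W$ is the unit ball and $1/d\le s\le d^{-1/4+\varepsilon}$, so (1) holds. Apply Theorem 5 and rename $\varepsilon$. ∎

## 4 Comparison with Observation Before the Test

We use Theorem 3 of Lattimore [12]. Let $\mathcal K\subset\mathbb R^m$ be a convex body containing a unit ball, and set $\mu=1/((T+1)\operatorname{diam}(\mathcal K)^2)$. Consider the $T$-Lipschitz, $\mu$-strongly convex functions from $\mathcal K$ to $[0,1]$. For any such $\bar g$ and any finitely supported random such $g$, there is a distribution $\rho$ on $\mathcal K$ with
$$\int\bar g\,d\rho-\mathbb E\min g\le\frac1T+\Big(\beta\,\mathbb E\int(\bar g-g)^2d\rho\Big)^{1/2},\qquad\beta=O\big(m^4\log(Tm/\mu)\big).\tag{11}$$

**Proposition 9.** *Suppose $\sigma(x)=1/2+x/8$ on $[-2,2]$. For every $\mathcal W$, $m\le d$ and $T\ge2$,*
$$R^{\rm before}=O\big(m^2\sqrt{dT}\log(dT)\big).$$

*Proof.* Let $\mathcal N\subset\mathcal W$ be a $1/T$-net of size at most $(3T)^d$. Restrict the learner to play in $\mathcal N$, and to round $\mathbf A_t$ to an element $\hat{\mathbf A}$ of a finite $1/T$-net of projections of rank at most $m$. There are finitely many such deterministic learners. By the minimax theorem, it suffices to respond to a known randomized adversary.

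Let $Y\in\mathcal N$ be nearest to $w^*$, and condition on the learner's history and on $\hat{\mathbf A}$. On the range of $\hat{\mathbf A}$, let $F_y=\mathbb E[-v_t\mid Y=y]$ and $\bar F=\mathbb EF_Y$. Note that $|v_t(w)-v_t(\hat{\mathbf A}w)|\le1/T$ on $\mathcal W$. Choose $w_t'\in\mathcal N$ to minimize $\bar F(\hat{\mathbf A}w)$, and put $g_y=F_y-F_y(\hat{\mathbf A}w_t')$ and $\bar g=\mathbb Eg_Y$.

Let $\mathcal K$ be the unit neighborhood of $T\hat{\mathbf A}\mathcal W$ within that range, and fix $x_0\in\mathcal K$. Apply (11) to the functions
$$x\mapsto\frac{g_y(x/T)+3}{12}+\frac\mu2|x-x_0|^2$$
and their mean. Rescaling and rounding to $\hat{\mathbf A}\mathcal N$ gives a distribution $\rho$ with
$$\int\bar g\,d\rho-\mathbb Eg_Y(\hat{\mathbf A}Y)\le\Big(\beta\,\mathbb E\int(\bar g-g_Y)^2d\rho\Big)^{1/2}+O(\sqrt\beta/T).$$

Draw $w_t\in\mathcal N$ with $\hat{\mathbf A}w_t\sim\rho$. By the choice of $w_t'$, the round's expected regret is at most a quarter of the left side plus $O(1/T)$.

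Given $Y$ and $w_t$, the outcome has mean $1/2+g_Y(\hat{\mathbf A}w_t)/8+O(1/T)$. Let $I_t$ be the conditional mutual information between $Y$ and $(w_t,Z_t)$. By Pinsker's inequality, the right side is $O(\sqrt{\beta I_t}+\sqrt\beta/T)$. The chain rule gives $\sum_t\mathbb EI_t\le d\log(3T)$, and Cauchy–Schwarz finishes the proof. ∎

For this link, Theorem 7 and Proposition 9 answer our question. With a constant number of documents and a polynomial horizon, the ratio $R^{\rm after}/R^{\rm before}$ can exceed $d^{1/4-\varepsilon}$. By Theorem 8, it exceeds $d^{1/8-\varepsilon}$ on the ball with polylogarithmically many documents.

## 5 Conclusion

Observing the document space after an interleaved test is polynomially less useful than observing it beforehand. No processing of the outcome, by projection or otherwise, achieves $\mathrm{poly}(m,\log T)\sqrt{dT}$ regret against adaptive queries. This gives a formal reason to predict the document space before exploring, as Wang et al. proposed.

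Our lower bounds use an adaptive adversary and horizons that are a large power of $d$. They say nothing about independently drawn queries. We have also not proved matching upper bounds for the after-test protocol.
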